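\documentclass[12pt,reqno]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{fullpage}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{The Largest Entry in the Inverse of the\\ Vandermonde Matrix of a Rotation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $M_b(n)$ be the largest modulus of an entry of the inverse of $[b^{ij}]_{0\le i,j<n}$. We study $M_b(n)$ when $b$ lies on the unit circle and makes an irrational fraction $\theta$ of a full turn. If $\theta$ is the golden ratio, we prove that $M_b(n)$ is bounded, and that it decays exponentially in the Zeckendorf digit sum of $n-1$. For every irrational $\theta$ we express $\log M_b(n)$, up to a uniform error $O(\log n)$, in terms of the Ostrowski digits of $n-1$. For random $\theta$ we deduce that $\log M_b(n)/(\log n\log\log n)$ tends in probability to $42\zeta(3)/\pi^4$.
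\end{abstract}

\section{Introduction}

Let $b$ be a nonzero complex number whose powers $1,b,\ldots,b^{n-1}$ are distinct. The Vandermonde matrix with these nodes is
\[
V_b(n):=\left[\begin{array}{ccccc}
1&1&1&\cdots&1\\
1&b&b^2&\cdots&b^{n-1}\\
\vdots&\vdots&\vdots&\ddots&\vdots\\
1&b^{n-1}&b^{2(n-1)}&\cdots&b^{(n-1)^2}
\end{array}\right].
\]
Write $V_b(n)^{-1}=[c_{i,j,n}]_{0\le i,j<n}$ and $M_b(n):=\max_{i,j}|c_{i,j,n}|$. Sanna, Shallit, and Zhang \cite{SSZ} proved that $M_b(n)$ has a finite limit for each real $b>1$. It is natural to ask what happens for complex $b$. One sees easily that $M_b(n)$ is bounded if $|b|>1$ and tends to infinity if $|b|<1$ (Remark~\ref{rem:off}). This leaves
\[
b=e(\theta):=\exp(2\pi\sqrt{-1}\,\theta)
\]
with $\theta$ irrational, where the nodes become dense in the unit circle. Can $M_b(n)$ still be bounded? How large is it in general?

For such $b$, the matrix $V_b(n)$ is that of the chirp $z$-transform. Sukhoy and Stoytchev \cite{SS} observed numerically that the error in inverting it depends on the Farey fractions near $\theta$. Shah and Urschel \cite{SU}, improving on Barnett \cite{Barnett}, determined the size of the inverse when $0<\theta\le 1/n$, so that the nodes make at most one turn. They also gave an upper bound for arbitrary nodes in terms of the smallest gap, but for the golden ratio that bound is exponential in $n$.

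We need some notation. Let $\tau=(1+\sqrt5)/2$, let $F_1=F_2=1,F_3=2,\ldots$ be the Fibonacci numbers, and let $s(m)$ be the number of terms in the Zeckendorf (greedy Fibonacci) expansion of $m$. Since $M_b(n)=M_{\bar b}(n)$, for general $\theta$ we may assume $0<\theta<1/2$. Let $\theta=[0;a_1,a_2,\ldots]$ have convergents $p_k/q_k$, with $q_0=1$. The \emph{Ostrowski expansion} of an integer $m\ge0$ is its greedy expansion $\sum_{k\ge0}d_kq_k$; its digits satisfy $0\le d_k\le a_{k+1}$. Finally, put
\[
\Phi(x):=\int_0^x\log\cot\frac{\pi u}{2}\,du\qquad(0\le x\le1).
\]

We prove three theorems.

\begin{theorem}\label{thm:golden}
Let $b=e(\tau)$. There are constants $C,\kappa>0$ such that
\[
\kappa^{\,s(n-1)}\le M_b(n)\le C\cdot0.98^{\,s(n-1)}\qquad\text{for all }n\ge1.
\]
In particular, $M_b(n)$ is bounded but has no limit.
\end{theorem}

\begin{theorem}\label{thm:formula}
Let $0<\theta<1/2$ be irrational, let $b=e(\theta)$ and $n\ge2$, and let $n-1=\sum_kd_kq_k$ be the Ostrowski expansion. Then
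\[
\log M_b(n)=\sum_{k\ge0}a_{k+1}\,\Phi\!\left(\frac{d_k}{a_{k+1}}\right)+O(\log n),
\]
where the implied constant is absolute.
\end{theorem}

\begin{theorem}\label{thm:random}
If $\theta$ is uniformly distributed in $(0,1)$, then, as $n\to\infty$,
\[
\frac{\log M_{e(\theta)}(n)}{\log n\,\log\log n}\longrightarrow\frac{42\,\zeta(3)}{\pi^4}\doteq0.5183
\qquad\text{in probability.}
\]
\end{theorem}

When $\theta\le1/n$, only the term $k=0$ appears in Theorem~\ref{thm:formula}, and it is the main term found in \cite{SU}, where the error term is sharper. Theorem~\ref{thm:formula} also implies that $M_b(n)$ grows at most polynomially exactly when the partial quotients are bounded on average (Corollary~\ref{cor}).

The proofs go through the \emph{Sudler products} $\prod_{h=1}^m|1-b^h|$. Grepstad, Kaltenb\"ock, and Neum\"uller \cite{GKN} used Zeckendorf expansions to show that these are bounded away from zero for $b=e(\tau)$. This amounts to the boundedness of the single corner entry $c_{0,0,n}$. To bound all the entries we use the limit theorem of Aistleitner, Technau, and Zafeiropoulos \cite{ATZ}. We also borrow from them the use of log-concavity and of special values, and the idea of pairing a small factor with an earlier one. For general $\theta$, the size of Sudler products was studied by Lubinsky \cite{Lub}, by Bettin and Drappeau \cite{BD}, and by Aistleitner and Borda \cite{AB1,AB2}. Lemma~\ref{lem:sudler} below follows the approach of \cite{AB2} through cotangent sums; we prove it in full because we need an error term that is uniform in $\theta$. Theorem~\ref{thm:random} is an analogue of Kesten's law \cite{Kesten} for the discrepancy of the sequence $h\theta$.

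\section{Preliminaries}

Implied constants are absolute unless we say otherwise, and $\|x\|$ is the distance from $x$ to the nearest integer. By Lagrange interpolation,
\begin{equation}\label{lagrange}
L_j(X):=\sum_{0\le i<n}c_{i,j,n}X^i=\prod_{\substack{0\le h<n\\h\ne j}}\frac{X-b^h}{b^j-b^h}.
\end{equation}

\begin{remark}\label{rem:off}
If $|b|>1$, then \eqref{lagrange} gives
\[
|c_{i,j,n}|\le\prod_{h\ne j}\frac{1+|b|^{-h}}{\bigl||b|^{j-h}-1\bigr|}
\le\prod_{h\ge0}(1+|b|^{-h})\prod_{h\ge1}(1-|b|^{-h})^{-2}<\infty.
\]
If $|b|<1$, then $|c_{n-1,n-1,n}|\ge\prod_{0\le h<n-1}(2|b|^h)^{-1}\to\infty$.
\end{remark}

From now on $b=e(\theta)$ with $\theta$ irrational. Define
\[
f(x):=|2\sin\pi x|,\qquad P_m:=\prod_{h=1}^mf(h\theta),\qquad W_r:=\sum_{m=0}^r\frac1{(P_mP_{r-m})^2}.
\]
Our first lemma reduces the problem to these quantities.

\begin{lemma}\label{lem:entries}
Let $N=n-1$.
\begin{enumerate}[(a)]
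\item We have $1/P_N\le M_b(n)\le\max_{0\le j\le N}(W_jW_{N-j})^{1/2}$.
\item If $U:=\max_{0\le m\le N}(P_mP_{N-m})^{-1}$, then $P_NU^2/(2n)\le M_b(n)\le2nP_NU^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $B_r(X):=\prod_{h=1}^r(X-b^h)/(1-b^h)$. By the $q$-binomial theorem, the coefficient of $X^m$ in $B_r$ has modulus $(P_mP_{r-m})^{-1}$. By \eqref{lagrange} we have
\[
L_j(b^jX)=B_{N-j}(X)\,\overline{B_j}(X),
\]
where the bar conjugates the coefficients. Thus $|c_{0,0,n}|=1/P_N$, and the upper bound in (a) follows from the Cauchy--Schwarz inequality.

Define the \emph{height} of a polynomial to be the largest modulus of its coefficients. For every $j$, the monic polynomial $L_j/c_{N,j,n}$ is the quotient of the same polynomial $\prod_{0\le h<n}(X-b^h)$ by $X-b^j$. Multiplication by $X-b^j$ increases the height by a factor of at most $2$, and division by a factor of at most $n$. Hence the heights of any two of these monic polynomials are within a factor $2n$ of each other. For $j=0$ the height is $P_NU$, because $L_0=B_N$. Since $\max_j|c_{N,j,n}|=U$, part (b) follows.
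\end{proof}

The next two lemmas are needed for Theorem~\ref{thm:golden}.

\begin{lemma}\label{lem:golden}
Let $\theta=\tau$. There is a constant $\kappa>0$ such that
\[
2.05^{\,s(m)}\ll P_m\le\kappa^{-s(m)}\qquad\text{for all }m\ge0.
\]
\end{lemma}

\begin{proof}
Put $\rho:=1/\tau=\tau-1$ and $\varepsilon_k:=-(-\rho)^k$, so that $F_k\rho\equiv\varepsilon_k\pmod1$. For $k\ge2$ define
\[
H_k(t):=\prod_{h=1}^{F_k}f(h\rho+t\varepsilon_k)\qquad(-1<t<1).
\]
We have $\|h\rho\|\ge\rho^k$ for $1\le h\le F_k$, and $\log f$ is concave between consecutive integers. So $H_k$ is positive and log-concave.

By \cite[Theorem~1]{ATZ}, the products $\prod_{h=1}^{F_k}f(h\rho+(-1)^{k+1}x/F_k)$ converge to a positive constant multiple of
\[
|1+\sqrt5x|\prod_{r\ge1}\left|1-\frac{(1+2\sqrt5x)^2}{(2\sqrt5r-2\{r\rho\}+1)^2}\right|,
\]
uniformly on compact intervals where this function has no zero. As $F_k\rho^k\to1/\sqrt5$, it follows that $H_k$ converges locally uniformly on $(-1,1)$ to a positive continuous function $H$.

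Let $t^*:=-\rho^2/2$, so that $1+t^*=\tau/2$. We claim that
\begin{equation}\label{values}
H(-\rho^2)=\tau,\qquad H(\rho)=\tau^2,\qquad H(t^*)=\tau^{3/2}.
\end{equation}
Since $-\rho^2\varepsilon_k\equiv-F_{k+2}\rho$ and $\rho\varepsilon_k\equiv-F_{k+1}\rho\pmod 1$, we have
\[
H_k(-\rho^2)=\frac{P_{F_{k+2}-1}}{P_{F_{k+1}-1}},\qquad H_k(\rho)=\frac{P_{F_{k+1}-1}}{P_{F_{k-1}-1}}.
\]
The first two values now follow from $P_{F_k-1}=H_k(0)/f(\varepsilon_k)\sim H(0)\tau^k/(2\pi)$. For the third, let
\[
Q_k:=\prod_{h=1}^{F_k-1}f(h\rho-\varepsilon_k/2)=\frac{H_k(-1/2)}{f(\varepsilon_k/2)}\sim\frac{H(-1/2)}{\pi}\,\tau^k.
\]
In $Q_{k+2}$, the factors with $h\le F_k$ have product $H_k(t^*)$. So do those with $h\ge F_{k+1}$, by the symmetry $h\mapsto F_{k+2}-h$. The remaining factors have product $Q_{k-1}$, as we see by writing $h=F_k+h'$ and using $\varepsilon_k-\varepsilon_{k+2}/2=-\varepsilon_{k-1}/2$. Thus $H_k(t^*)^2=Q_{k+2}/Q_{k-1}\to\tau^3$, which proves \eqref{values}.

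Next, for all sufficiently large $k$ we have
\begin{equation}\label{pairs}
H_k(t)\ge2.05\quad\text{and}\quad H_{k+3}(t)\,H_k\bigl(-\rho^3(1+t)\bigr)\ge2.05^2\qquad(t^*\le t\le\rho).
\end{equation}
Indeed, both left-hand sides are log-concave in $t$, so it is enough to check the endpoints. The map $t\mapsto-\rho^3(1+t)$ fixes $t^*$ and sends $\rho$ to $-\rho^2$. Hence the endpoint values tend to $\tau^{3/2}$ and $\tau^2$ for the first function, and both tend to $\tau^3$ for the second. Since $\tau^3=2+\sqrt5>2.05^2$, we get \eqref{pairs}.

Now let $m=F_{k_1}+\cdots+F_{k_s}$, with $k_s\ge2$ and $g_i:=k_i-k_{i+1}\ge2$. Cutting the range $1\le h\le m$ into consecutive blocks of lengths $F_{k_1},\ldots,F_{k_s}$ gives
\[
P_m=\prod_{i=1}^sH_{k_i}(t_i),\qquad t_1=0,\quad t_{i+1}=(-\rho)^{g_i}(1+t_i).
\]
By induction, every $t_i$ lies in $[-\rho^2,\rho]$. On this interval the $H_k$ are bounded above and below by positive constants independent of $k$. This gives the upper bound for $P_m$.

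Suppose that $t_{i+1}<t^*$. Then $g_i$ is odd, and in fact $g_i=3$, because $\rho^5(1+\rho)=\rho^4<\rho^2/2$. It follows that $t_i>t^*$. We pair each such index $i+1$ with $i$. The pairs are disjoint, and each unpaired index $i$ has $t_i\in[t^*,\rho]$. So \eqref{pairs} accounts for all but a bounded number of the factors, and the lower bound follows.
\end{proof}

\begin{lemma}\label{lem:zeck}
For every integer $r\ge0$ we have $R(r):=\sum_{m=0}^r4^{-s(m)-s(r-m)}\le1$.
\end{lemma}

\begin{proof}
For $k\ge1$ and $r\ge F_k$, let $R_k(r)$ be the part of the sum in which both $m$ and $m':=r-m$ are less than $F_k$. We prove by induction on $r$ that $R(r)\le1$ and $R_k(r)\le1/2$. The case $r=0$ is clear, so let $r\ge1$.

We have $R_1(r)=R_2(r)=0$ and $R_3(r)\le1/16$. For $k\ge4$ we remove leading Zeckendorf terms: if $l\ge2$ and $F_l\le m<F_{l+1}$, then $m-F_l<F_{l-1}$ and $s(m)=1+s(m-F_l)$. There are four kinds of pairs $(m,m')$.
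\begin{enumerate}[(i)]
\item Both are at least $F_{k-1}$. These pairs, if there are any, contribute at most $\frac1{16}R(r-2F_{k-1})\le\frac1{16}$.
\item One is at least $F_{k-1}$ and the other is in $[F_{k-2},F_{k-1})$. These contribute at most $\frac2{16}R(r-F_k)\le\frac18$.
\item One is at least $F_{k-1}$ and the other is less than $F_{k-2}$. Since $r-F_{k-1}\ge F_{k-2}$, these contribute at most $\frac24R_{k-2}(r-F_{k-1})\le\frac14$.
\item Both are less than $F_{k-1}$, and hence both exceed $F_{k-2}$. Since $r-2F_{k-2}\ge F_{k-3}$, these contribute at most $\frac1{16}R_{k-3}(r-2F_{k-2})\le\frac1{32}$.
\end{enumerate}
Thus $R_k(r)\le15/32$. Finally, choosing $k\ge2$ with $F_k\le r<F_{k+1}$, we get $R(r)\le\frac24R(r-F_k)+R_k(r)\le1$.
\end{proof}

In the rest of this section $0<\theta<1/2$. Put $\delta_k:=q_k\theta-p_k$ and $\eta_k:=|\delta_k|$, with $\eta_{-1}=1$. We use the following standard facts (see, e.g., \cite{RS}). The $\delta_k$ alternate in sign, and
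\[
\eta_{k-1}=a_{k+1}\eta_k+\eta_{k+1},\qquad\frac1{2q_k}\le\eta_{k-1}\le\frac1{q_k},\qquad a_{k+1}<\alpha_k:=\frac1{q_k\eta_k}<a_{k+1}+2.
\]
We have $\|h\theta\|\ge\eta_k$ for $0<h<q_{k+1}$. Also $q_{k+2}\ge2q_k$ and $a_1\cdots a_K\le q_K$, so that
\begin{equation}\label{logs}
\sum_{k=1}^K\log(2a_k)\ll\log(2q_K).
\end{equation}
Ostrowski expansions are characterized by the inequalities $\sum_{l<k}d_lq_l<q_k$. In particular, $d_k\ge1$ implies $d_{k+1}<a_{k+2}$.

Let $N=\sum_{k=0}^Kd_kq_k$ be an Ostrowski expansion with $d_K\ge1$. Define $N_k$, $t_k$, and $\mu_k$ by
\[
N_k:=\sum_{l>k}d_lq_l,\qquad t_k\delta_k=\sum_{l>k}d_l\delta_l,\qquad\mu_k:=\min(1,1+t_k).
\]
The \emph{$k$th level} of $N$ consists of the integers $h=N_k+vq_k+r$ with $0\le v<d_k$ and $1\le r\le q_k$. The levels partition $\{1,\ldots,N\}$, and in the $k$th level
\begin{equation}\label{level}
h\theta\equiv\frac{rp_k}{q_k}+\Bigl(v+t_k+\frac r{q_k}\Bigr)\delta_k\pmod1.
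\end{equation}

\begin{lemma}\label{lem:levels}
With this notation, the following hold.
\begin{enumerate}[(a)]
\item For all $k$ we have $|t_k|\le1$ and $N\eta_k\equiv d_k/a_{k+1}+O(1/a_{k+1})\pmod1$.
\item If $h$ is in the $k$th level, then the last term in \eqref{level} has modulus at most $1/q_k$, and $\|h\theta\|\ge\mu_k\eta_k\ge\eta_{k+1}$.
\item We have $\prod_{k:\,d_k\ge1}\mu_k\ge1/(4N)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In $\sum_{l>k}d_l\delta_l$, the terms with the sign of $\delta_k$ have total modulus at most $a_{k+3}\eta_{k+2}+a_{k+5}\eta_{k+4}+\cdots=\eta_{k+1}$. In the same way the other terms have total modulus at most $\eta_k$, and at most $\eta_k-\eta_{k+1}$ if $d_k\ge1$. Thus $|t_k|\le1$, and
\begin{equation}\label{trange}
-1+\eta_{k+1}/\eta_k\le t_k\le\eta_{k+1}/\eta_k\qquad\text{if }d_k\ge1.
\end{equation}
Since $q_l\delta_k\equiv q_k\delta_l\pmod1$, we have
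\[
N\delta_k\equiv\Bigl(\sum_{l<k}d_lq_l+d_kq_k+t_kq_k\Bigr)\delta_k\pmod 1.
\]
So $N\eta_k\equiv(d_k+O(1))/\alpha_k$, which proves (a).

By \eqref{trange}, the last term in \eqref{level} has modulus at most $a_{k+1}\eta_k+\eta_{k+1}=\eta_{k-1}\le1/q_k$. Let $x:=(h-N_k)\theta$, so that $h\theta\equiv x+t_k\delta_k$. As $0<h-N_k<q_{k+1}$, both $\|x\|$ and $\|x-\delta_{k+1}\|$ are at least $\eta_k$. If $t_k\le0$, we get $\|h\theta\|\ge(1+t_k)\eta_k$. If $t_k>0$, then $x+t_k\delta_k$ lies between $x$ and $x-\delta_{k+1}$. This segment is shorter than $\eta_k$, so it contains no integer, and $\|h\theta\|\ge\eta_k$. Together with \eqref{trange}, this proves (b).

In (c), the factors with $k\le K-2$ have product at least $1/(2q_K)$, by \eqref{trange} and telescoping. If $d_{K-1}\ge1$ and $y:=\eta_K/\eta_{K-1}$, then $\mu_{K-1}=1-d_Ky$ and $\mu_{K-1}\ge y$, so $\mu_{K-1}\ge1/(d_K+1)$. Finally, $\mu_K=1$ and $2q_K(d_K+1)\le4N$.
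\end{proof}

Given a convergent $p/q$, call $r\in\{1,\ldots,q\}$ \emph{regular} if $j(r):=q\|rp/q\|\ge2$, and \emph{singular} otherwise. At most three $r$ are singular. For regular $r$ and $|x|\le1/q$ we have
\begin{equation}\label{regular}
\cot\pi\Bigl(\frac{rp}q+x\Bigr)=\cot\frac{\pi rp}q+O\Bigl(\frac q{j(r)^2}\Bigr).
\end{equation}
Each value of $j(r)$ occurs at most twice, and $r\mapsto q-r$ permutes the regular $r$. Hence
\begin{equation}\label{cancel}
\sum_{r\text{ regular}}\frac1{j(r)^2}\ll1,\qquad\sum_{r\text{ regular}}\cot\frac{\pi rp}q=0.
\end{equation}
The next lemma is a variant of the cotangent estimates in \cite[Theorem~4.1]{Lub} and \cite{BD2}.

\begin{lemma}\label{lem:cot}
Let $C_k:=\sum_r(r/q_k)\cot(\pi rp_k/q_k)$, summed over the $r$ that are regular for $p_k/q_k$. Then $\sum_{k=0}^K|C_k|/q_k\ll\log(2q_K)$.
\end{lemma}

\begin{proof}
We have $C_0=0$. For $k\ge1$ and $1\le m<q_k$, we first show that
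\begin{equation}\label{cot}
\sum_{h=1}^m\cot\pi h\theta\ll\sum_{l=1}^kq_l\log(2a_l).
\end{equation}
Consider the $l$th level of $m$, where $l<k$. By Lemma~\ref{lem:levels}(b), \eqref{regular}, and \eqref{cancel}, the regular $r$ contribute $O(a_{l+1}q_l)=O(q_{l+1})$. The singular $r$ give at most $3a_{l+1}$ points $h\theta$. Modulo $1$, these are at least $\eta_l$ apart, and at least $\max(\eta_{l+1},\eta_{k-1})$ away from $0$. So they contribute $O(q_{\min(l+2,k)}+q_{l+1}\log(2a_{l+1}))$. Summing over $l$ gives \eqref{cot}.

The right-hand side of \eqref{cot} depends only on $a_1,\ldots,a_k$. Letting $a_{k+1}\to\infty$, we may therefore replace $\theta$ by $p_k/q_k$ on the left. By partial summation, $C_k$ satisfies the same bound, since the omitted singular terms with $r<q_k$ are $O(q_k)$. The lemma now follows from $\sum_{k\ge l}q_l/q_k\ll1$ and \eqref{logs}.
\end{proof}

Define $\Lambda(x):=\int_0^x\log f(u)\,du$. This function is odd and has period $1$. It satisfies $\Lambda'\le\log2$ and, for $a\ge1$,
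\begin{equation}\label{modulus}
a\Lambda\bigl(x+O(1/a)\bigr)=a\Lambda(x)+O(\log(2a)).
\end{equation}

\begin{lemma}\label{lem:sudler}
If $N\ge1$ has Ostrowski expansion $\sum_kd_kq_k$, then
\[
\log P_N=\sum_ka_{k+1}\Lambda(d_k/a_{k+1})+O(\log(2N)).
\]
\end{lemma}

\begin{proof}
Fix $k$ with $d_k\ge1$. We drop the subscript $k$ and write $a=a_{k+1}$. For $1\le r\le q$ put $g_r(y):=\log f(rp/q+y\delta)$ and
\[
E_r:=\sum_{v=0}^{d-1}\int_v^{v+1}\bigl(g_r(v+t+r/q)-g_r(y)\bigr)\,dy.
\]
By \eqref{level} and the identity $\prod_{r=1}^qf(rp/q+x)=f(qx)$, the $k$th level contributes exactly $\alpha\Lambda(d/\alpha)+\sum_rE_r$ to $\log P_N$.

Let $r$ be regular. All arguments $y$ of $g_r$ occurring in $E_r$ satisfy $|y\delta|\le1/q$, and in this range $g_r'(y)=\pi\delta\cot(\pi rp/q)+O(\eta q/j(r)^2)$. As $d\eta q\le1$, we get
\[
E_r=\pi d\delta\Bigl(t+\frac rq-\frac12\Bigr)\cot\frac{\pi rp}q+O\Bigl(\frac1{j(r)^2}\Bigr).
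\]
By \eqref{cancel}, the sum over the regular $r$ is $O(|C_k|/q+1)$.

Let $r$ be singular, and put $\tilde g:=\max(g_r,\log(\mu\eta))$ on $J:=[-1,d+1]$. By Lemma~\ref{lem:levels}(b), $\tilde g=g_r$ at the points $v+t+r/q$. As $y$ runs over $J$, the point $rp/q+y\delta$ covers an interval of length at most $2$. It follows that $\int_J(\tilde g-g_r)\ll1$, and that $\tilde g$ has $O(1)$ intervals of monotonicity. The function $\exp\tilde g$ is at least $\mu\eta$ and has Lipschitz constant $2\pi\eta$, so
\[
\max_J\tilde g-\min_J\tilde g\le\log\bigl(1+2\pi(d+2)/\mu\bigr).
\]
Hence the total variation of $\tilde g$ is $O(\log(2d/\mu))$. With $\tilde g$ in place of $g_r$, the $v$th term of $E_r$ is bounded by the variation of $\tilde g$ on $[v-1,v+2]$. Therefore $E_r\ll\log(2d/\mu)$.

Next we replace $\alpha$ by $a$. For $0<\beta\le2$ let $u:=d/(a+\beta)$, so that $1-u\ge\beta/(d+2)$. The derivative of $(a+\beta)\Lambda(d/(a+\beta))$ with respect to $\beta$ is
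\[
\Lambda(u)-u\log f(u)\ll1+\log\frac{d+2}\beta.
\]
Integrating, we find that $\alpha\Lambda(d/\alpha)=a\Lambda(d/a)+O(\log(2d))$.

Altogether, the error from the $k$th level is $O(\log(2d_k)+\log(1/\mu_k)+|C_k|/q_k)$. The sum of these errors is $O(\log(2N))$, by \eqref{logs} and $d_K\le N$, Lemma~\ref{lem:levels}(c), and Lemma~\ref{lem:cot}.
\end{proof}

\section{Proof of Theorem~\ref{thm:golden}}

\begin{proof}
Let $N=n-1$. The lower bound follows from Lemmas~\ref{lem:entries}(a) and~\ref{lem:golden}.

It is well known that the Zeckendorf expansion has the fewest terms among all representations of an integer as a sum of Fibonacci numbers. Hence $s(m)+s(r-m)\ge s(r)$. With $\gamma:=2/2.05<0.98$, we have
\begin{align*}
W_r&\ll\sum_{m=0}^r(\gamma^2/4)^{s(m)+s(r-m)}&&\text{(by Lemma~\ref{lem:golden})}\\
&\le\gamma^{2s(r)}R(r)\le\gamma^{2s(r)}&&\text{(by Lemma~\ref{lem:zeck}).}
\end{align*}
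Now Lemma~\ref{lem:entries}(a) gives
\[
M_b(n)\ll\max_{0\le j\le N}\gamma^{s(j)+s(N-j)}\le\gamma^{s(N)}.
\]
Finally, $s(F_k)=1$ while $s(F_k-1)\to\infty$. So $M_b(F_k+1)\ge\kappa$ while $M_b(F_k)\to0$, and there is no limit.
\end{proof}

\section{Proof of Theorem~\ref{thm:formula}}

\begin{proof}
Let $N=n-1=\sum_{k=0}^Kd_kq_k$ with $d_K\ge1$, and put $x_k:=d_k/a_{k+1}$. By comparing derivatives, we see that
\[
\Phi(x)=\Lambda(x)-4\Lambda(x/2)\qquad(0\le x\le1).
\]
So, by Lemmas~\ref{lem:entries}(b) and~\ref{lem:sudler}, it is enough to prove that
\begin{equation}\label{min}
\min_{0\le m\le N}\log(P_mP_{N-m})=2\sum_{k=0}^Ka_{k+1}\Lambda(x_k/2)+O(\log n).
\end{equation}

For the lower bound we use the inequality
\begin{equation}\label{split}
\Lambda(y)+\Lambda(x-y)\ge2\Lambda(x/2)\qquad(0\le x\le1,\ y\in\mathbb R).
\end{equation}
To prove it, note that the left-hand side has period $1$ in $y$, and that its derivative has the sign of $\sin^2\pi y-\sin^2\pi(x-y)=\sin\pi x\,\sin\pi(2y-x)$. Its minimum is therefore attained at $y=x/2$.

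Let $e_k$ and $e_k'$ be the Ostrowski digits of $m$ and $N-m$, and write $a=a_{k+1}$. Applying Lemma~\ref{lem:levels}(a) to $m$, $N-m$, and $N$, we get $e_k'/a\equiv x_k-e_k/a+O(1/a)\pmod1$. By \eqref{modulus} and \eqref{split},
\begin{equation}\label{digit}
a\Lambda(e_k/a)+a\Lambda(e_k'/a)\ge2a\Lambda(x_k/2)-O(\log(2a)).
\end{equation}
For $k<K$ these errors add up to $O(\log n)$, by \eqref{logs}. For $k=K$ we need more, as $a_{K+1}$ is not bounded in terms of $n$. Here $e_K=\lfloor m/q_K\rfloor$ and $e_K'=\lfloor(N-m)/q_K\rfloor$, so $e_K'$ is $d_K-e_K$ or $d_K-e_K-1$. Since $\Lambda'\le\log2$, inequality \eqref{digit} then holds with an error of at most $\log2$. The lower bound in \eqref{min} follows from Lemma~\ref{lem:sudler}.

For the upper bound, take $m=\sum_k\lfloor d_k/2\rfloor q_k$, so that $N-m=\sum_k\lceil d_k/2\rceil q_k$. Both are Ostrowski expansions, because their digits are at most those of $N$. If $d=d_k$ is even, the left-hand side of \eqref{digit} equals $2a\Lambda(x_k/2)$. If $d$ is odd, it exceeds $2a\Lambda(x_k/2)$ by
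\[
\int_0^{1/2}\log\frac{f((d/2+u)/a)}{f((d/2-u)/a)}\,du\le\int_0^{1/2}\log\frac{1+2u}{1-2u}\,du\ll1,
\]
since $f(x)/x$ is decreasing on $(0,1]$. As $K+1\ll\log n$, Lemma~\ref{lem:sudler} completes the proof of \eqref{min}.
\end{proof}

We have $\Phi(1-x)=\Phi(x)\ge0$, and the maximum of $\Phi$ is $\Phi(1/2)=2G/\pi\doteq0.5831$, where $G$ is Catalan's constant. This gives the worst case over $n$.

\begin{corollary}\label{cor}
Let $0<\theta<1/2$ be irrational and $b=e(\theta)$.
\begin{enumerate}[(a)]
\item For $K\ge1$ we have
\[
\log\max_{1\le n\le q_K}M_b(n)=\frac{2G}\pi(a_1+\cdots+a_K)+O(\log q_K).
\]
\item The sequence $M_b(n)$ is bounded by a polynomial in $n$ if and only if the averages $\bar a_K:=(a_1+\cdots+a_K)/K$ are bounded.
\end{enumerate}
\end{corollary}

\begin{proof}
The upper bound in (a) is immediate from Theorem~\ref{thm:formula}. For the lower bound, take $d_k=\lfloor a_{k+1}/2\rfloor$ for $k<K$, and use $a\Phi(\lfloor a/2\rfloor/a)=2Ga/\pi+O(1)$.

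In (b) the constants may depend on $\theta$. If $\bar a_K$ is bounded and $q_{K-1}<n\le q_K$, then Theorem~\ref{thm:formula} bounds $\log M_b(n)$ by $O(K+\log n)=O(\log n)$. Conversely, polynomial growth and (a) give
\[
K\bar a_K\ll\log q_K\le\sum_{k=1}^K\log(a_k+1)\le K\log(\bar a_K+1),
\]
so $\bar a_K$ is bounded.
\end{proof}

\begin{remark}
The spectral condition number of $V_b(n)$ lies between $M_b(n)$ and $n^2M_b(n)$. So it too satisfies Theorems~\ref{thm:formula} and~\ref{thm:random} and Corollary~\ref{cor}. Letting $a_{K+1}\to\infty$, we also see that Theorem~\ref{thm:formula} and Corollary~\ref{cor}(a) hold for rational $\theta=p_K/q_K$ and $n\le q_K$. In that case $V_b(n)$ is a submatrix of the Fourier matrix of order $q_K$, with consecutive columns and with rows in an arithmetic progression of difference $p_K$.
\end{remark}

\section{Proof of Theorem~\ref{thm:random}}

\begin{proof}
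By symmetry we may take $\theta$ uniform in $(0,1/2)$. We use three classical facts (see \cite{Khinchin,RS}). First, $(\log q_k)/k\to\pi^2/(12\log2)$ almost surely. Second, $(a_1+\cdots+a_k)/(k\log k)\to1/\log2$ in probability. Third, the event $a_k=j$ has probability $O(j^{-2})$, uniformly in $k$.

Extend $\Phi$ to an even function of period $1$. It has bounded variation on each period and satisfies \eqref{modulus} in place of $\Lambda$. On $[0,1]$ we have $\Phi(x)=\frac2\pi\sum_{l\text{ odd}}l^{-2}\sin\pi lx$, so its mean value is
\[
\bar\Phi=\frac4{\pi^2}\sum_{l\text{ odd}}\frac1{l^3}=\frac{7\zeta(3)}{2\pi^2}.
\]
Put $\Psi:=\Phi-\bar\Phi$ and $N:=n-1$. Fix $0<\epsilon<1/2$, and let
\[
\lambda:=\frac{12\log2}{\pi^2}\log n,\qquad K_\pm:=\lfloor(1\pm\epsilon)\lambda\rfloor,\qquad T:=\frac{12}{\pi^2}\log n\,\log\log n.
\]
With probability tending to $1$, we have $q_{K_-}\le n^{1-\epsilon/2}$ and $q_{K_+}>n$, and both sums $a_1+\cdots+a_{K_\pm}$ equal $T+O(\epsilon T)$. In this event, the terms with $k\ge K_-$ in Theorem~\ref{thm:formula} contribute $O(\epsilon T)$. In the other terms we may replace $d_k/a_{k+1}$ by $Nq_k\theta\equiv\pm N\eta_k$ at a total cost of $O(\log n)$, by Lemma~\ref{lem:levels}(a) and \eqref{logs}. Hence, for large $n$,
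\begin{equation}\label{prob}
\log M_b(n)=\bar\Phi\,T+S+O(\epsilon T),\qquad S:=\sum_{0\le k<K_-}a_{k+1}\Psi(Nq_k\theta).
\end{equation}

It remains to show that $S/T\to0$ in probability. Let $A:=\lambda\sqrt{\log\lambda}$. Put $Y_k:=a_{k+1}$ if $a_{k+1}\le A$ and $q_{k+1}\le n^{1-\epsilon/2}$, and $Y_k:=0$ otherwise. Since $\lambda/A\to0$, with probability tending to $1$ the sum $S$ equals
\[
S':=\sum_{0\le k<K_-}Y_k\Psi(Nq_k\theta).
\]
Let $k\le l$, and let $I$ be an interval obtained by prescribing $a_1,\ldots,a_{l+1}$, with $Y_l\ne0$ on $I$. Then $q_k,q_l,Y_k,Y_l$ are constant on $I$, and $|I|\ge1/(2q_{l+1}^2)$. The function $\Psi(Nq_l\theta)$ has a primitive that is $O(1/(Nq_l))$, and $\Psi(Nq_k\theta)$ has variation $O(1+Nq_k|I|)$ on $I$. Integration by parts gives
\[
\frac1{|I|}\int_I\Psi(Nq_k\theta)\Psi(Nq_l\theta)\,d\theta\ll\frac{q_k}{q_l}+\frac{q_{l+1}^2}{Nq_l}\ll2^{-(l-k)/2}+An^{-\epsilon/2}.
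\]
Also $\mathbb E(Y_k^2)\ll A$, so $\mathbb E(Y_kY_l)\ll A$ by the Cauchy--Schwarz inequality. Summing over $I$, $k$, and $l$, we obtain
\[
\mathbb E(S'^2)\ll\lambda A+\lambda^2A^2n^{-\epsilon/2}=o(T^2).
\]
Thus $S/T\to0$ in probability. Since $\epsilon$ is arbitrary and $12\bar\Phi/\pi^2=42\zeta(3)/\pi^4$, the theorem follows from \eqref{prob}.
\end{proof}

\section{Final remarks}

We have not determined all $\theta$ for which $M_{e(\theta)}(n)$ is bounded; the error term in Theorem~\ref{thm:formula} is too large to decide this. By Lemma~\ref{lem:entries}(a), boundedness requires $\liminf_mP_m>0$. So it fails when the partial quotients are unbounded \cite{Lub}, and when $\theta=[0;a,a,a,\ldots]$ with $a\ge6$ \cite[Theorem~6]{ATZ}. It holds for $a=1$ by Theorem~\ref{thm:golden}, and we do not know what happens for $2\le a\le5$. We expect that the first few partial quotients play no role.

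\begin{conjecture}
For irrational $\theta$, changing finitely many partial quotients does not affect whether $M_{e(\theta)}(n)$ is bounded.
\end{conjecture}

\end{document}
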